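# The worst-case error of the sequential particle filter for Dobrushin-contracting signals, via Grothendieck's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a hidden Markov model whose transition kernel $Q$ has Dobrushin coefficient less than one. We determine the observation-averaged error of the sequential particle filter, in the worst case over time, initial laws and positive bounded likelihood functions. Up to factors depending only on that coefficient, it equals $N^{-1/2}+r_Q(N)$. Here $N$ is the stopping threshold, and $r_Q(N)$ is the largest mean total variation error left when $Q$ is applied to an empirical measure of size $N$. The upper bound holds for every approximate filter with weak local errors $O(N^{-1/2})$, because independent sampling is, up to a universal constant, the worst such error. In this setting the rate is $N^{-1/2}$ if and only if the transition densities are bounded in $L^2$ of some probability measure, and convergence holds if and only if they are uniformly integrable. If the error is not averaged over the observations, mixing is necessary.

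## 1. Introduction

Time-uniform estimates for approximate filters are classically obtained under the *mixing* assumption
$$\varepsilon\lambda\le Q(x,\cdot)\le\varepsilon^{-1}\lambda\qquad\text{for all }x;$$
see Atar and Zeitouni [1] and Del Moral and Guionnet [7]. Le Gland and Oudjane [13] showed that under this assumption, local errors of size $\delta$ in a weak distance between random measures cause a global error $O(\delta)$, whatever the likelihood functions. They also introduced the sequential particle filter (SPF), which simulates until the accumulated likelihood reaches $N$ times its maximum. Its local error is $O(N^{-1/2})$ for every likelihood, and under mixing so is its global error. A key step is their Lemma 3.5, by which a kernel bounded above by a finite measure turns a weak error into a total variation error of the same order.

Mixing fails even for a nonconstant bounded drift with additive Gaussian noise, and it has been relaxed in several directions. Chigansky and Liptser [4] weakened the lower bound, for forgetting of the initial condition. Boyen and Koller [3] controlled local errors in relative entropy on finite spaces. McDonald and Yüksel [14] obtained contraction in mean total variation from Dobrushin coefficients, and González, Akyildiz, Crisan and Míguez [10] treated misspecified transitions in the same distance. These distances are too strong to measure sampling errors on a continuous space. For particle filters, van Handel [19], Whiteley [20] and Douc, Moulines and Olsson [9] proved long-time results on noncompact spaces. Del Moral and Gerber [6] recently did so for general local errors in the Kolmogorov norm. These last four works put conditions on the likelihood functions.

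Our question is how far the guarantees of [13], with their independence of the likelihood, extend beyond mixing. Assume only that the Dobrushin coefficient $\beta$ of $Q$ is less than one. Let $\mathcal E_Q(N)$ be the observation-averaged weak error of the SPF, maximized over time, initial laws and positive bounded likelihoods. We prove, with universal constants $c,C>0$, that
$$c\,\big[N^{-1/2}+\beta\,r_Q(N)\big]\le\mathcal E_Q(N)\le C\,\big[N^{-1/2}+(1-\beta)^{-6}r_Q(N)\big].$$
The quantity $r_Q(N)$, defined in (2), is the worst-case soft-covering error of $Q$ regarded as a channel. It underlies the resolvability theory of Han and Verdú [11]; see also Yagli and Cuff [21]. Three conditions on the signal are then necessary and sufficient for three guarantees.

| Guarantee, uniform in time, initial law and likelihood | Condition on $Q$, given $\beta<1$ |
|---|---|
| Convergence for every observation sequence | Mixing |
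| Rate $N^{-1/2}$ on average | Densities bounded in some $L^2(\lambda)$ |
| Convergence on average | Uniformly integrable densities |

Every rate $N^{-a}$ with $0<a\le1/2$ occurs for a signal with Gamma noise. Squared Gaussian noise gives $\sqrt{\log N/N}$. To our knowledge, neither the exact order nor these characterizations were known. That an informative observation can expose the sampling error of the preceding step is familiar from the work of Snyder, Bengtsson and Morzfeld [18].

As in [13], the upper bound does not depend on how the local errors arise. This rests on a comparison valid for every Markov kernel: up to a universal constant, no weak error of size $N^{-1/2}$ produces a larger total variation error than the worst independent sample of size $N$. We derive it from Grothendieck's inequality.

Section 2 fixes the model, and Section 3 proves the comparison. Section 4 propagates local errors in time. Section 5 contains the application to the SPF, the lower bounds and the examples.

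## 2. Model and notation

The state space $E$ is Polish and has at least two points. The signal $\{X_n,n\ge0\}$ is a Markov chain with kernel $Q$ and initial law $\eta_0$. Given the signal, the observations $\{Y_n,n\ge0\}$ are independent, and $Y_n$ has density $g_n(X_n,\cdot)$ with respect to a $\sigma$-finite measure, written $dy$. We assume that $\sup_xg_n(x,y)<\infty$ for every $y$. The sequence $\{g_n\}$ is called a *sensor*, and a *positive sensor* if $g_n>0$ everywhere. Observations start at time 0, as in [13, Remark 2.3], so the first observed state may have any law.

Write $\Psi_n=g_n(\cdot,Y_n)$ and $Q\mu=\int\mu(dx)Q(x,\cdot)$. Put $\Psi\cdot\eta=\Psi\eta/\langle\eta,\Psi\rangle$, replaced by a fixed probability measure when the denominator vanishes. The optimal filter and predictor satisfy
$$\mu_n=\Psi_n\cdot\eta_n,\qquad\eta_{n+1}=Q\mu_n.\tag{1}$$

We use the following notation.

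- $\|\cdot\|$ is the supremum norm of a function or the total variation norm of a measure. Two probability measures are at distance at most 2.
- The *weak size* of a random signed measure $e$ is $w(e)=\sup_{\|\phi\|\le1}\mathbb E|\langle e,\phi\rangle|$. The supremum can be restricted to a fixed countable family of simple functions.
- $S^N(\mu)$ is the empirical measure of $N$ independent draws from $\mu$. Thus $w(S^N(\mu)-\mu)\le N^{-1/2}$.
- For a Markov kernel $K$, with $\mu$ and $\lambda$ ranging over probability measures,
$$\begin{gathered}\beta(K)=\tfrac12\sup_{x,x'}\|K(x,\cdot)-K(x',\cdot)\|,\qquad r_K(N)=\sup_\mu\mathbb E\|KS^N(\mu)-K\mu\|,\\ \chi(K)=\inf_\lambda\sup_x\Big\|\frac{dK(x,\cdot)}{d\lambda}\Big\|_{L^2(\lambda)}.\end{gathered}\tag{2}$$
The last norm is infinite if the density does not exist.
- $K$ is *uniformly integrable* if its rows $K(x,\cdot)$ have a uniformly integrable family of densities with respect to some probability measure.

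The randomness of an algorithm is a variable $U$ independent of the signal and the observations. Set $\mathcal F_n=\sigma(U,Y_{0:n})$ and $\mathcal F_{-1}=\sigma(U)$. We write $w_Y$ for the weak size computed over $U$ with the observations frozen. An *approximate filter* is a sequence of $\mathcal F_n$-measurable probability measures $\mu'_n$. Its predictor and its local errors are
$$\eta'_0=\eta_0,\qquad\eta'_{n+1}=Q\mu'_n,\qquad\delta_n^{\rm W}=w_Y(\mu'_n-\Psi_n\cdot\eta'_n).$$

## 3. Weak errors under a Markov kernel

Grothendieck's inequality (see [16]) states that, for every finite real matrix $(m_{ij})$ and all vectors $u_i,v_j$ in the unit ball of a real Hilbert space,
$$\sum_{i,j}m_{ij}\langle u_i,v_j\rangle\le K_G\max_{s_i,t_j=\pm1}\sum_{i,j}m_{ij}s_it_j,$$
where $K_G<2$ is universal. We use it in the following standard form.

**Lemma 3.1.** *Let $e$ be a bounded random signed measure on a finite set $I$, and let $v_x$, $x\in I$, be Euclidean vectors. Then*
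$$\mathbb E\Big|\sum_xe(x)v_x\Big|\le2\,w(e)\max_x|v_x|.$$

*Proof.* By approximation, assume that $e$ takes finitely many values $e_i$, with probabilities $p_i$. Apply Grothendieck's inequality to $m_{ix}=p_ie_i(x)$, with $u_i$ a unit vector in the direction of $\sum_xe_i(x)v_x$. The maximum over signs equals $w(e)$. □

The next lemma is a special case of known moment estimates for independent sums; see [12]. We include a proof.

**Lemma 3.2.** *Let $Z,Z_1,\dots,Z_N$ be independent copies of an integrable centered variable, and let $m=\mathbb E|N^{-1}\sum_iZ_i|$. There exists $t\ge0$ such that*
$$\mathbb E\big[|Z|\mathbf 1_{\{|Z|>t\}}\big]+N^{-1/2}\,\mathbb E\big[Z^2\mathbf 1_{\{|Z|\le t\}}\big]^{1/2}\le18\,m.$$

*Proof.* Let $T_i=(Z_1^2+\dots+Z_i^2)^{1/2}$ and $s=\mathbb ET_N$. Khintchine's inequality and symmetrization give $s\le2\sqrt2\,Nm\le3Nm$. Take $t=2s$. The event $B_i=\{T_{i-1}\le t\}$ is independent of $Z_i$ and has probability at least $1/2$. Pathwise,
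$$\sum_i\mathbf 1_{B_i}|Z_i|\mathbf 1_{\{|Z_i|>t\}}\le T_N,\qquad\sum_i\mathbf 1_{B_i}Z_i^2\mathbf 1_{\{|Z_i|\le t\}}\le2t^2.$$
Indeed, the first sum has at most one nonzero term. For the second, consider the last $i$ for which $B_i$ holds. Taking expectations bounds the two terms in the statement by $2s/N$ and $4s/N$. □

**Theorem 3.3.** *For every Markov kernel $K$ on $E$, all random probability measures $\mu,\mu'$ and every $N\ge1$,*
$$\mathbb E\|K\mu-K\mu'\|\le36\,\big(1+\sqrt N\,w(\mu-\mu')\big)\,r_K(N).\tag{3}$$
*In particular,*
$$r_K(N)\le\sup\big\{\mathbb E\|K\mu-K\mu'\|:\ w(\mu-\mu')\le N^{-1/2}\big\}\le72\,r_K(N).$$

*Proof.* The left inequality in the second assertion follows by taking $\mu'=S^N(\mu)$, so it suffices to prove (3). Write $e=\mu-\mu'$ and $r=r_K(N)$.

*Step 1: reduction to a matrix.* Along a refining sequence of finite partitions generating the Borel sets, the total variation computed on the partition increases to $\|Ke\|$. Grouping outputs does not increase $r$. We may therefore assume that the output set is finite.

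Given $\theta>0$, divide $E$ into finitely many Borel cells within which the rows of $K$ differ by at most $\theta$. Move the mass of each cell to one of its points. This changes $Ke$ by at most $2\theta$ and does not increase $w(e)$. Restricting $K$ to the chosen points does not increase $r$. Hence we may assume that $K$ is a finite stochastic matrix $k(x,y)$.

*Step 2: one decomposition for all rows.* For real arrays $c(y)$ and $b(x,y)$ and positive numbers $\lambda(y)$, define
$$F_x(c,b,\lambda)=\sum_y|k(x,y)-c(y)-b(x,y)|+\frac1{2\sqrt N}\sum_y\Big(\frac{b(x,y)^2}{\lambda(y)}+\lambda(y)\Big).$$
Each $F_x$ is jointly convex.

Fix a probability vector $\pi$ and put $c=K\pi$. For each $y$, apply Lemma 3.2 to $Z=k(\xi,y)-c(y)$ with $\xi\sim\pi$. Let $b(x,y)$ equal $k(x,y)-c(y)$ if its absolute value is at most the resulting threshold, and zero otherwise. Let $\lambda(y)$ decrease to $\|b(\cdot,y)\|_{L^2(\pi)}$. Summing over $y$ gives
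$$\inf_{c,b,\lambda}\sum_x\pi(x)F_x(c,b,\lambda)\le18\,\mathbb E\|KS^N(\pi)-K\pi\|\le18r.$$
By the minimax theorem for finitely many convex functions, $\inf\max_xF_x\le18r$. Fix $\rho>18r$ and choose $(c,b,\lambda)$ with $F_x\le\rho$ for all $x$.

*Step 3: the estimate.* Write $k=c+a+b$. The term $c$ does not contribute to $Ke$, because $e$ has zero mass. The term $a$ contributes at most $2\rho$, because $\|e\|\le2$.

For the term $b$, put $\Lambda=\sum_y\lambda(y)$ and $v_x=\big(b(x,y)\sqrt{\Lambda/\lambda(y)}\big)_y$. The arithmetic–geometric mean inequality gives $|v_x|\le\sqrt N\rho$. By the Cauchy–Schwarz inequality and Lemma 3.1,
$$\mathbb E\sum_y\Big|\sum_xe(x)b(x,y)\Big|\le\mathbb E\Big|\sum_xe(x)v_x\Big|\le2\sqrt N\rho\,w(e).$$
Letting $\rho\downarrow18r$ proves (3). □

We now describe the behavior of $r_K$.

**Proposition 3.4.** *Let $K$ be a Markov kernel.*

(i) *We have $r_K(N)\le\chi(K)N^{-1/2}$ and $\liminf_N\sqrt N\,r_K(N)\ge\sqrt{2/\pi}\,(\chi(K)-1)$, the value $\chi(K)=\infty$ being allowed.*

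(ii) *If $K$ is uniformly integrable, then $r_K(N)\to0$. Otherwise $\inf_Nr_K(N)>0$.*

*Proof.* Suppose that $K(x,dy)=(a(x,y)+b(x,y))\lambda(dy)$, with $\lambda$ a probability measure. The triangle inequality for $a$ and a variance computation for $b$ give
$$r_K(N)\le2\sup_x\|a(x,\cdot)\|_{L^1(\lambda)}+N^{-1/2}\sup_x\|b(x,\cdot)\|_{L^2(\lambda)}.\tag{4}$$
Taking $a=0$ proves the first part of (i). Truncating the densities at a large level proves the first part of (ii).

Let $\mu$ have finite support, and let $k(x,\cdot)$ be the densities of the corresponding rows with respect to a common measure $\lambda$. By the central limit theorem and Fatou's lemma,
$$\liminf_N\sqrt N\,r_K(N)\ge\sqrt{\tfrac2\pi}\int\sqrt{\operatorname{Var}_\mu k(\cdot,y)}\,\lambda(dy)\ge\sqrt{\tfrac2\pi}\Big(\int\|k(\cdot,y)\|_{L^2(\mu)}\lambda(dy)-1\Big).$$
The supremum of the last integral over finitely supported $\mu$ equals $\chi(K)$. This is the equality of the Rényi capacity and the Rényi radius of order two, valid for any family of probability measures [15, Theorem 1]. Part (i) follows.

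A family of probability measures is uniformly integrable if and only if it is uniformly countably additive [2]. If the rows fail to be so, there are $\theta>0$, points $x_j$ and disjoint sets $A_j$ with $K(x_j,A_j)\ge\theta$ for all $j\ge1$. Take $\mu=M^{-1}\sum_{j\le M}\delta_{x_j}$, and let $A$ be the union of the sets $A_j$ whose indices are drawn in $S^N(\mu)$. Then $KS^N(\mu)(A)\ge\theta$, whereas $\mathbb E[K\mu(A)]\le N/M$. Letting $M\to\infty$ gives $r_K(N)\ge2\theta$. □

**Corollary 3.5.** *Let $L(K)$ be the best constant in the inequality $\mathbb E\|K\mu-K\mu'\|\le L\,w(\mu-\mu')$ for random probability measures. Then*
$$\sqrt{2/\pi}\,(\chi(K)-1)\le L(K)\le36\,\chi(K).$$

Indeed, $L(K)\ge\sqrt N\,r_K(N)$ for every $N$, and the upper bound follows by letting $N\to\infty$ in (3).

**Remark 3.6.** For Markov kernels, the conclusion of [13, Lemma 3.5] thus holds with a finite constant exactly when $\chi(K)<\infty$. This limiting case can also be read from the classical theory of absolutely summing operators [16]. Theorem 3.3 gives the correct order at every error size, including when $\chi(K)=\infty$.

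## 4. Stability without mixing

Throughout this section $\beta=\beta(Q)$ satisfies the following.

**Assumption D** (Dobrushin contraction). $\beta<1$.

Put $\tau=\sqrt{1-(1-\beta)^2}$, so that $1-\tau\ge(1-\beta)^2/2$. We make no attempt to optimize the dependence on $\beta$.

**Theorem 4.1.** *Under Assumption D, consider any initial law, any sensor, and any approximate filter with $\mathbb E\delta_n^{\rm W}\le\delta$ for all $n$. For every $N\ge1$, put*
$$B=3600\,(1-\beta)^{-6}(1+\delta\sqrt N)\,r_Q(N).$$
*Then*
$$\sup_n\mathbb E\|\eta'_n-\eta_n\|\le B,\qquad\sup_n\mathbb E\,w_Y(\mu'_n-\mu_n)\le\delta+2B.$$

Letting $N\to\infty$ and using Proposition 3.4(i) gives an averaged form of [13, Corollary 4.9] that needs neither pointwise bound on $Q$.

**Corollary 4.2.** *If moreover $\chi(Q)<\infty$, then*
$$\sup_n\mathbb E\,w_Y(\mu'_n-\mu_n)\le\big(1+7200\,(1-\beta)^{-6}\chi(Q)\big)\,\delta.$$

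Theorem 3.3 reduces the proof to propagating total variation errors. A correction step multiplies the mean of such an error by at most two, so a direct iteration, as in [14], covers all sensors only when $\beta<1/2$. To cover $\beta<1$ we use
$$A(\eta,\eta')=\int\sqrt{d\eta\,d\eta'},\qquad H(\eta,\eta')=1-A(\eta,\eta')^2.$$
The function $\sqrt H$ is a metric, being the sine of the angle between the square roots of the densities. The usual Hellinger inequalities give
$$\tfrac14\|\eta-\eta'\|^2\le H(\eta,\eta')\le\|\eta-\eta'\|.\tag{5}$$
Inequality (7) below is the commutative case of the submartingale property of fidelity, due to Rouchon [17].

**Lemma 4.3.** *Let $\eta,\eta'$ be probability measures and $g$ an observation density. Put $p(y)=\langle\eta,g(\cdot,y)\rangle$ and $\mu_y=g(\cdot,y)\cdot\eta$, and define $p',\mu'_y$ from $\eta'$ in the same way. Then*
$$H(Q\eta,Q\eta')\le\tau^2H(\eta,\eta'),\tag{6}$$
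$$\int H(\mu_y,\mu'_y)\,p(y)\,dy\le H(\eta,\eta'),\tag{7}$$
$$\int\|\mu_y-\mu'_y\|\,|p(y)-p'(y)|\,dy\le6H(\eta,\eta'),\tag{8}$$
$$\int\|\mu_y-\mu'_y\|\,p(y)\,dy\le2\|\eta-\eta'\|.\tag{9}$$

*Proof.* Write $A=A(\eta,\eta')$ and $H=H(\eta,\eta')$. Applying $Q$ multiplies every $f$-divergence by at most $\beta$ [5, 8]. This holds in particular for $u=1-A$. Since $H=u(2-u)$, the left side of (6) is at most
$$\beta u(2-\beta u)\le\beta(2-\beta)\,u(2-u)=\tau^2H.$$

Next,
$$A=\int\sqrt{pp'}\,A(\mu_y,\mu'_y)\,dy.$$
The Cauchy–Schwarz inequality gives $A^2\le\int A(\mu_y,\mu'_y)^2p\,dy$, which is (7). By symmetry, (7) also holds with the weight $p'$.

The same identity gives $\int(\sqrt p-\sqrt{p'})^2dy\le2(1-A)\le2H$. By (5) and the two versions of (7),
$$\int(\sqrt p+\sqrt{p'})^2\|\mu_y-\mu'_y\|^2dy\le16H.$$
The Cauchy–Schwarz inequality now yields (8).

Finally, $p\|\mu_y-\mu'_y\|\le\|g(\cdot,y)(\eta-\eta')\|+|p-p'|$, and integration gives (9). □

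**Proposition 4.4.** *Under Assumption D, let $\eta'_n$ be any $\mathcal F_{n-1}$-measurable probability measures. Put $e_0=\eta'_0-\eta_0$ and $e_{n+1}=\eta'_{n+1}-Q(\Psi_n\cdot\eta'_n)$. If $\mathbb E\|e_n\|\le\omega$ for all $n$, then*
$$\sup_n\mathbb E\|\eta'_n-\eta_n\|\le100\,(1-\beta)^{-6}\omega.$$

*Proof.* We linearize around the optimal filter and control the remainder by $H$.

*Step 1: a bound on $H$.* Given $\mathcal F_{n-1}$, the observation $Y_n$ has density $\langle\eta_n,g_n(\cdot,y)\rangle$. Let $h_n=(\mathbb EH(\eta_n,\eta'_n))^{1/2}$. The triangle inequality and (5)–(7) give $h_0\le\sqrt\omega$ and $h_{n+1}\le\tau h_n+\sqrt\omega$. Hence
$$h_n^2\le\omega/(1-\tau)^2.\tag{10}$$

*Step 2: the linearized recursion.* Define linear operators on signed measures by
$$L_ne=\frac{Q(\Psi_ne)-\langle e,\Psi_n\rangle\eta_{n+1}}{\langle\eta_n,\Psi_n\rangle}.$$
The denominator is almost surely positive, and $L_n\eta_n=0$. We claim that, for $n\ge k$ and every $\mathcal F_{k-1}$-measurable signed measure $e$,
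$$\mathbb E\big[\|L_{n-1}\cdots L_ke\|\,\big|\,\mathcal F_{k-1}\big]\le2\tau^{n-k}\|e\|.\tag{11}$$

The case $n=k$ is trivial. For $n>k$, the Jordan decomposition reduces the claim to a probability measure $e=\alpha_k$. Let $\alpha_j$, $j\ge k$, be the predictors obtained from $\alpha_k$ by recursion (1). By induction,
$$L_{n-1}\cdots L_k\alpha_k=(\alpha_n-\eta_n)\prod_{j=k}^{n-1}\frac{\langle\alpha_j,\Psi_j\rangle}{\langle\eta_j,\Psi_j\rangle}.$$
The product is the ratio of the densities of $Y_{k:n-1}$ under $X_k\sim\alpha_k$ and under $X_k\sim\eta_k$. The left side of (11) is therefore at most the mean of $\|\alpha_n-\eta_n\|$ when the observations are generated from $\alpha_k$. Under that law, (6) and (7) bound the mean of $H(\alpha_n,\eta_n)$ by $\tau^{2(n-k)}$. Now (5) gives (11).

*Step 3: the remainder.* Put $\Delta_n=\eta'_n-\eta_n$ and $z_n=\langle\eta'_n,\Psi_n\rangle/\langle\eta_n,\Psi_n\rangle$. Then $L_n\Delta_n=z_nQ(\Psi_n\cdot\eta'_n-\mu_n)$, including when $z_n=0$. Thus $\Delta_{n+1}=L_n\Delta_n+u_{n+1}$, where
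$$u_{n+1}=e_{n+1}+(1-z_n)\,Q(\Psi_n\cdot\eta'_n-\mu_n).$$
Set $u_0=e_0$. Each $u_k$ is $\mathcal F_{k-1}$-measurable, and (8) and (10) give $\mathbb E\|u_k\|\le\omega+6\omega/(1-\tau)^2$. Summing (11) over $k$, we obtain
$$\mathbb E\|\Delta_n\|\le\frac2{1-\tau}\Big(1+\frac6{(1-\tau)^2}\Big)\omega\le\frac{100\,\omega}{(1-\beta)^6}.\qquad\square$$

*Proof of Theorem 4.1.* Here $e_0=0$ and $e_{n+1}=Q(\mu'_n-\Psi_n\cdot\eta'_n)$. Apply Theorem 3.3 with the observations frozen, then average over them. This gives $\mathbb E\|e_{n+1}\|\le36(1+\delta\sqrt N)r_Q(N)$, and Proposition 4.4 proves the first bound. The second follows from (9) and the triangle inequality. □

## 5. The sequential particle filter

### 5.1. Notation and preliminary results

Fix an integer $N\ge1$ and a positive sensor. The SPF starts from $\eta_0^N=\eta_0$. At time $n$ it draws independent points $\xi^1,\xi^2,\dots$ from $\eta_n^N$, up to the first index $T$ such that
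$$\sum_{i\le T}\Psi_n(\xi^i)\ge N\sup_x\Psi_n(x).$$
It then sets $\mu_n^N=\Psi_n\cdot\big(T^{-1}\sum_{i\le T}\delta_{\xi^i}\big)$ and $\eta_{n+1}^N=Q\mu_n^N$. The index $T$ is finite almost surely whenever $\langle\eta_n^N,\Psi_n\rangle>0$, which positivity ensures.

We need two properties of this algorithm. If $\Psi_n$ is constant, then $\mu_n^N=S^N(\eta_n^N)$. Moreover, by [13, Lemma 5.4 and Remark 5.5], which require no assumption on $Q$,
$$w_Y(\mu_n^N-\Psi_n\cdot\eta_n^N)\le2N^{-1/2}\sqrt{1+1/N}\le3N^{-1/2}.\tag{12}$$
Define
$$\mathcal E_Q(N)=\sup_{\eta_0}\ \sup_{\text{positive sensors}}\ \sup_{n\ge0}\ \mathbb E\,w_Y(\mu_n^N-\mu_n).$$

For the lower bound we need an observation that converts a total variation error of the predictor into a weak error of the filter. The observation below reports the cell containing the state together with a decoy. For a finite partition $\mathcal A=\{A_i\}$, we identify measures with their vectors of cell masses and write $\|\cdot\|_{\mathcal A}$ for the $\ell^1$ norm.

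**Lemma 5.1.** *Let $X\sim\eta$, and let $\eta'$ be a random probability measure depending only on $U$. Put $D_i=(\eta(A_i)-\eta'(A_i))^+$ and $|D|=\sum_iD_i$. Then*
$$\sup\ \mathbb E\,w_Y(\Psi\cdot\eta'-\Psi\cdot\eta)\ge\tfrac12\,\mathbb E\big\|D-|D|\,\eta\big\|_{\mathcal A},$$
*where the supremum is over finitely valued observations $Y$ of $X$ with positive likelihood $\Psi$.*

*Proof.* Write $p_i=\eta(A_i)$. Let $I$ be the index of the cell containing $X$, and let $I'$ be independent with law $(p_i)$. Let $Y$ list $I$ and $I'$ in random order. The value $(i,j)$ has probability $p_ip_j$ and likelihood $\frac12(p_j\mathbf 1_{A_i}+p_i\mathbf 1_{A_j})$.

For $p_i>0$, put $f_i=\eta'(A_i)/p_i$ and $d_i=(1-f_i)^+$. Given $Y=(i,j)$, use the test function $\mathbf 1_{A_i}-\mathbf 1_{A_j}$. Its mean under $\Psi\cdot\eta$ is zero. If $f_i+f_j>0$, its mean under $\Psi\cdot\eta'$ is $(f_i-f_j)/(f_i+f_j)$. When also $f_i\ge f_j$,
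$$\frac{f_i-f_j}{f_i+f_j}\ge\frac12\Big(1-\frac{f_j}{f_i}\Big)\ge\frac12|d_i-d_j|.$$
If $f_i+f_j=0$, then $d_i=d_j$. The averaged weak error is therefore at least
$$\frac12\,\mathbb E\sum_{i,j}p_ip_j|d_i-d_j|\ge\frac12\,\mathbb E\sum_ip_i\Big|d_i-\sum_jp_jd_j\Big|=\frac12\,\mathbb E\big\|D-|D|\eta\big\|_{\mathcal A}.$$

To make the likelihood positive, replace $Y$ by a uniformly chosen pair with probability $\theta$. As $\theta\downarrow0$, the posterior means used above converge whenever $f_i+f_j>0$. Fatou's lemma completes the proof. □

### 5.2. The exact order of the averaged error

**Theorem 5.2.** *For every Markov kernel $Q$ and every $N\ge1$,*
$$\mathcal E_Q(N)\ge\frac1{114}\Big[\frac1{\sqrt N}+\beta(Q)\,r_Q(N)\Big].$$
*Under Assumption D,*
$$\mathcal E_Q(N)\le\frac3{\sqrt N}+\frac{28800}{(1-\beta(Q))^6}\,r_Q(N).$$

Proposition 3.4 then gives the announced characterizations. If $\beta(Q)=0$, all rows coincide and the conditions below hold trivially.

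**Corollary 5.3.** *Suppose that Assumption D holds.*

(i) *$\mathcal E_Q(N)=O(N^{-1/2})$ if and only if $\chi(Q)<\infty$. Otherwise $\sqrt N\,\mathcal E_Q(N)\to\infty$.*

(ii) *$\mathcal E_Q(N)\to0$ if and only if $Q$ is uniformly integrable. Otherwise $\inf_N\mathcal E_Q(N)>0$.*

*Proof of Theorem 5.2.* The upper bound is Theorem 4.1 with $\delta=3N^{-1/2}$, by (12).

For the lower bound, let $Y_0$ be constant, so that $\mu_0^N=S^N(\eta_0)$. If $\eta_0$ is uniform on two points, Khintchine's inequality gives
$$\mathcal E_Q(N)\ge(2N)^{-1/2}.\tag{13}$$

Lemma 5.1 gives nothing when the deficit $D$ is proportional to the true predictor. We therefore construct two models with nearly the same deficit and different predictors.

Fix a probability measure $\mu$, two points $x_1,x_2$ and a finite partition $\mathcal A$. For $s=1,2$, take the initial law $\frac12(\mu+\delta_{x_s})$. Let $\eta^s$ and $\hat\eta^s$ be the optimal predictor and the SPF predictor at time 1. Generate both initial samples from the same independent variables $\xi_i\sim\mu$ and fair bits $b_i\in\{0,1\}$: the $i$th particle is $\xi_i$ if $b_i=1$, and $x_s$ otherwise. Then $\hat\eta^s-\eta^s=V+R^s$, where
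$$V=\frac1N\sum_{i\le N}b_i\big(Q(\xi_i,\cdot)-Q\mu\big),\qquad R^s=\Big(\frac1N\sum_{i\le N}b_i-\frac12\Big)\big(Q\mu-Q(x_s,\cdot)\big).$$
We have $\mathbb E\|R^s\|\le N^{-1/2}$.

Let $D$ be the negative part of the vector of cell masses of $V$. Since $V$ has zero mass, Jensen's inequality over the bits gives
$$\mathbb E|D|=\tfrac12\mathbb E\|V\|_{\mathcal A}\ge\tfrac14\mathbb E\|QS^N(\mu)-Q\mu\|_{\mathcal A}.$$
The deficit $D^s$ in model $s$ satisfies $\|D^s-D\|_{\mathcal A}\le\|R^s\|$. Consequently
$$\begin{aligned}\sum_{s=1}^2\mathbb E\big\|D^s-|D^s|\eta^s\big\|_{\mathcal A}&\ge\sum_{s=1}^2\mathbb E\big\|D-|D|\eta^s\big\|_{\mathcal A}-\frac4{\sqrt N}\\&\ge\|\eta^1-\eta^2\|_{\mathcal A}\,\mathbb E|D|-\frac4{\sqrt N}.\end{aligned}$$
Here $\eta^1-\eta^2=\frac12(Q(x_1,\cdot)-Q(x_2,\cdot))$.

Apply Lemma 5.1 at time 1 in the model with the larger term, and subtract the local error (12). Then let $\mathcal A$ run through a refining generating sequence. The supremum of the error at time 1, over the two initial laws and over positive sensors, is at least
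$$\frac1{32}\,\|Q(x_1,\cdot)-Q(x_2,\cdot)\|\ \mathbb E\|QS^N(\mu)-Q\mu\|-\frac4{\sqrt N}.\tag{14}$$
Optimizing over $\mu,x_1,x_2$ gives $\beta(Q)r_Q(N)\le16\,\mathcal E_Q(N)+64N^{-1/2}$. By (13), $N^{-1/2}\le\frac32\mathcal E_Q(N)$, and the lower bound follows. □

**Remark 5.4.** The same error can be produced at all times in a time-homogeneous model. Let $\eta_0$ be the initial law selected in the proof, and attach a flag to the state. At each step, with equal probabilities, either redraw the state from $\eta_0$ and set the flag to 0, or apply $Q$ and set the flag to 1. The new kernel has coefficients $\beta(Q)/2$ and $r_Q(N)/2$. The sensor reveals the flag and, when the flag is 1, adds the positive observation of Lemma 5.1. The SPF still stops almost surely. After a flag 0, the optimal filter is $\eta_0$ and the SPF is $S^N(\eta_0)$. The flags $(0,1)$ occur at times $(n-1,n)$ with probability $1/4$. One quarter of (14) is therefore a lower bound, up to an arbitrarily small loss, at every time $n\ge2$.

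**Remark 5.5.** Assumption D cannot simply be deleted, although we do not claim that it is the weakest possible. Let $Q$ be the identity on two points, with a uniform initial law and constant observations. Then $\chi(Q)=\sqrt2$. The SPF is a Wright–Fisher chain, which is eventually absorbed, so $\mathcal E_Q(N)\ge1$ for every $N$.

### 5.3. Fixed observation sequences

If $Q$ is mixing, then [13, Proposition 3.9 and Corollary 5.15] give $w_Y(\mu_n^N-\mu_n)\le CN^{-1/2}$ without averaging, where $C$ depends only on the mixing constant. No other kernel admits even a vanishing bound of this kind.

**Proposition 5.6.** *If $Q$ is not mixing, then for every $N$ there are an initial law and a positive sensor such that, with positive probability,*
$$w_Y(\mu_1^N-\mu_1)\ge\frac9{10}-\frac3{\sqrt N}.$$

*Proof.* Put $p=1/(4N)$. A bound $Q(x',\cdot)\le MQ(x,\cdot)$ for all $x,x'$ would imply mixing. Hence there are $x,x'$ and a Borel set $A$ with $Q(x,A)<pQ(x',A)/20$. Put
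$$t=pQ(x',A)/4,\qquad\Psi=\mathbf 1_A+t\mathbf 1_{A^c},\qquad\eta_0=(1-p)\delta_x+p\delta_{x'}.$$
Let $Y_0$ be constant, and let $Y_1$ be binary with $\mathbb P[Y_1=1\mid X_1]=\Psi(X_1)/2$.

Suppose that $Y_1=1$. Since $\eta_1(A)\ge4t$, we have $\mu_1(A)\ge4/5$. With probability at least $3/4$, all initial particles equal $x$, and then $(\Psi\cdot\eta_1^N)(A)\le Q(x,A)/t\le1/5$. Testing with $\mathbf 1_A-\mathbf 1_{A^c}$ and using (12) proves the claim. □

### 5.4. Examples

Consider $X_n=f(X_{n-1})+W_n$, where $f$ is bounded, continuous and nonconstant, and the $W_n$ are independent and identically distributed.

**Example 5.7** (Gaussian noise). If $W_n$ is standard Gaussian in $\mathbb R^m$, then $Q$ is not mixing, but $\beta(Q)<1$. Taking $\lambda$ standard Gaussian gives $\chi(Q)\le\exp(\sup|f|^2/2)$. On average, the SPF therefore converges at rate $N^{-1/2}$, uniformly in time and over all positive sensors.

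**Example 5.8** (Gamma noise). Let $E=\mathbb R$, and let $W_n$ have density $q(t)=t^{a-1}e^{-t}/\Gamma(a)$ on $t>0$. Then, for $N\ge2$ and with constants depending on $a$ and $f$,
$$\mathcal E_Q(N)\asymp\begin{cases}N^{-a},&0<a<1/2,\\ \sqrt{\log N/N},&a=1/2,\\ N^{-1/2},&a>1/2.\end{cases}\tag{15}$$

Indeed, $u\mapsto\|q-q(\cdot-u)\|_{L^1}$ is continuous and lies in $(0,2)$ for $u\ne0$. Hence $0<\beta(Q)<1$, and by Theorem 5.2 it suffices to estimate $r_Q(N)$.

For the upper bound, split $q$ at $t=1/N$ and use (4) with $\lambda(dy)=\frac12e^{-|y|}dy$. This gives
$$r_Q(N)\le CN^{-a}+CN^{-1/2}\Big(\int_{1/N}^\infty t^{2a-2}e^{-t}dt\Big)^{1/2},$$
which has the order stated in (15).

For the lower bound, only $a\le1/2$ and large $N$ need attention. Choose $\mu$ so that, for $\xi\sim\mu$, the variable $f(\xi)$ is uniform on an interval $J$ of length $2\ell\le2$. For $y$ in the upper half of $J$, the variable $T=y-f(\xi)$ is uniform on an interval containing $(0,\ell)$. Put $Z=q(T)-\mathbb Eq(T)$, and note that $\mathbb Eq(T)\le1/(2\ell)$. Let $m(y)$ be the quantity $m$ of Lemma 3.2 for this $Z$. That lemma implies, for every bounded variable $h$,
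$$\mathbb E[Zh]\le18\,m(y)\max\big(\|h\|_\infty,\sqrt N\,\|h\|_2\big).$$

- If $a<1/2$, take $h=\mathbf 1_{\{0<T<1/N\}}$. The left side is at least $cN^{-a}-C/N$, and the maximum is bounded.
- If $a=1/2$, take $h=T^{-1/2}\mathbf 1_{\{1/N<T<\ell\}}$. The left side is at least $c\log N-C$, and the maximum is at most $C\sqrt{N\log N}$.

These bounds are uniform in $y$. The integral of $m(y)$ over the upper half of $J$ is at most $r_Q(N)$, so (15) follows.

For $a=1/2$ the noise is the square of a Gaussian variable. The transition densities are then bounded in $L^p(\lambda)$ for every $p<2$, and yet the rate $N^{-1/2}$ fails.
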